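\documentclass[10pt,a4paper]{article}
\usepackage{a4,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\JJ}{\mathfrak{J}}
\newcommand{\SD}{\mathcal{D}\mathcal{J}}
\newcommand{\RHS}{\mathcal{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\Proj}{\operatorname{Pr}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}

\title{Global Convergence of Simultaneous Shape and Mesh Quality
Optimization using Pre-Shape Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Luft and Schulz regularize shape gradients by two forces which steer the cell
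sizes of the surface mesh and of the volume mesh towards prescribed targets.
Their main theorem says that the regularized problem has a solution, and that the
regularized gradient vanishes exactly when its constituents do.
We strengthen this in two ways.
For every $H^1$-metric, the norm of the regularized gradient is equivalent to a
weighted sum of the shape gradient and the two density errors, with constants
independent of the mesh.
For an explicit metric and the same forces, the gradient flow exists for
arbitrarily large smooth data, in every dimension, and passes through exactly the
shapes of the unregularized flow.
If these shapes converge with finite length, the meshes converge smoothly to a
non-degenerate mesh which attains both targets. Rates are explicit, and the
distortion is bounded uniformly in the regularization weights.
The main tool is a weighted variant of the linear elasticity form, for which the
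effective viscous flux gains a derivative up to a Dirichlet boundary.
\end{abstract}

\section{Introduction}
A shape optimization method which moves its mesh has to keep that mesh usable
until the last step. A regularization meant to ensure this should therefore be
judged by the whole path it generates. It should not divert the shapes, it should
not let cells collapse, and it should reach the requested cell sizes.

Luft and Schulz \cite{LS2} use pre-shape calculus \cite{LS1} to add a surface and
a volume tracking force to the right hand side of a shape gradient system. Their
main result \cite[Thrm.~3]{LS2} gives existence of solutions to the regularized
problem and identifies the zeros of the regularized gradient. It does not say what
a small gradient implies, and convergence is only observed numerically.

Several related evolutions have been studied.
The construction of Moser and Dacorogna \cite{Moser,DM}, and the deformation
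method \cite{LA} based on it, prescribe a path of densities and then find a
velocity which realizes it.
In \cite{MRSS}, tangential velocities are designed so that the area density of an
evolving surface relaxes to a prescribed one.
The authors of \cite{EF} redistribute the nodes of a moving domain by the harmonic
map heat flow.
In \cite{CLLT}, the normal velocity of a shape optimization method is imposed as a
constraint, and the mesh velocity minimizes the deformation rate.
Flows of $L^2$-type for the Jacobian reduce to diffusion equations \cite{ESG}, and
global convergence of such a flow between fixed closed surfaces is proved in
\cite{Authalic}.
For Sobolev metrics this smoothing is absent. An $H^1$-gradient flow for density
matching is proposed in \cite{BJM}. In \cite{BKM}, a Sobolev gradient flow on the
diffeomorphisms of a closed manifold is shown to be locally well posed, and
globally so for metrics of high order.

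For the elasticity metric and a constant target, the volume tracking flow of
\cite{LS2} is the semi-stationary compressible Stokes system with Dirichlet
conditions. Lions \cite[Sec.~8.2]{Lions} proves uniqueness for this system without
boundary, whereas for Dirichlet conditions he obtains weak solutions and local
regularity. The obstacle is that a field with prescribed divergence cannot in
general be both curl free and zero on the boundary (cf.~\cite[Sec.~1]{KK}). We
cannot pass to slip conditions, since the volume meshes on both sides have to stay
attached to the surface mesh.

In this work we keep the forces of \cite{LS2} and prove two results.
Theorem~\ref{T1} turns the consistency statement of \cite{LS2} into a two-sided
estimate, valid for all $H^1$-metrics and uniform over all meshes.
Theorem~\ref{T3}, the main result, gives global existence, exact invariance of
intermediate shapes and convergence with rates for an explicit metric. It needs no
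smallness of the data and no structure of the shape functional. We avoid the
obstacle above by replacing $\operatorname{curl}u$ in the elasticity form by
$\zeta\operatorname{curl}(u/\zeta)$, where $\zeta$ behaves like the distance to
the boundary. The fields $\zeta\nabla\phi$ then vanish on the boundary and have no
weighted curl, and the form is still local and coercive.

Some ingredients are borrowed. The effective viscous flux comes from compressible
fluid mechanics \cite{Hoff,Lions}. Metrics which separate the divergence from the
remaining components are used in \cite{Modin,BJM}. The operator
$\dv(\zeta\nabla\,\cdot\,)$ is classical \cite{BG}, and our use of a logarithmic
gradient bound follows \cite{BKM}.

The paper is organized as follows. Section~\ref{S:cons} treats consistency,
Section~\ref{S:one} a single tracking problem on a moving manifold, and
Section~\ref{S:sim} the simultaneous flow. Section~\ref{S:impl} gives concrete
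choices of the data and a model problem.

\section{Theoretical Aspects of Convergence for Regularized Pre-Shape Gradient
Systems}
Throughout, $X$ is a compact connected smooth manifold of dimension $N\ge1$,
possibly with boundary. Norms on $X$ are fixed once and for all, $\|\cdot\|_p$ is
the $L^p$-norm, and $H^{-1}$ is the dual of $H^1_0$. Compactness of sets of smooth
objects refers to the $C^\infty$-topology. Given a Riemannian metric $h$ on $X$,
we identify vector fields with one-forms and integrate with respect to the volume
of $h$.

\subsection{Quantitative Consistency of the Regularized Gradient}\label{S:cons}

\subsubsection{Preliminaries on Meshes, Targets and Forces}
Let $\D\subset\R^{n+1}$, $n\ge1$, be the closure of a bounded smooth domain. Let
$M$ be a closed connected smooth hypersurface in its interior. A \emph{shape}
$\Gamma$ is the image of an embedding of $M$ into the interior of $\D$. It has a
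unit normal $\mathbf n$ and two closed connected sides $\D^\inn_\Gamma$ and
$\D^\out_\Gamma$. The tangential part of $V|_\Gamma$ is denoted by $V^T$.
\emph{Piecewise smooth} means smooth on each closed side, and $C^k$-norms on $\D$
are taken side by side.

A \emph{mesh} is a homeomorphism $\Psi$ of $\D$ which fixes $\partial\D$ pointwise
and restricts to smooth embeddings of $\D^\inn_M$ and $\D^\out_M$. Its pre-shape
is $\varphi=\Psi|_M$, and its shape is $\Gamma=\varphi(M)$. We fix positive
initial node densities, a smooth $g^M$ on $M$ and a piecewise smooth $g^\D$ on
$\D$. The densities of $\Psi$ are
\[
\rho^M=g^M\circ\varphi^{-1}\cdot\det D^\tau\varphi^{-1},\qquad
\rho^\D=g^\D\circ\Psi^{-1}\cdot\det D\Psi^{-1},
\]
where $\det D^\tau$ is the surface Jacobian. Each shape carries positive targets,
a smooth $f^M_\Gamma$ and a piecewise smooth $f^\D_\Gamma$, normalized by
\[
\int_\Gamma f^M_\Gamma=\int_Mg^M,\qquad
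\int_{\D^i_\Gamma}f^\D_\Gamma=\int_{\D^i_M}g^\D\quad(i=\inn,\out).
\]
The tracking functionals are
$\JJ^\tau=\frac12\int_\Gamma(\rho^M-f^M_\Gamma)^2$ and
$\JJ^\D=\frac12\int_\D(\rho^\D-f^\D_\Gamma)^2$.

Let $\J$ be a shape differentiable functional, so that $\SD(\Gamma)[V]$ depends
only on the normal trace $\langle V,\mathbf n\rangle$. Let
$\alpha^\tau,\alpha^\D>0$. The bi-level problem of \cite{LS2} first minimizes
$\J+\alpha^\tau\JJ^\tau$ over pre-shapes, and then $\JJ^\D$ over deformations
fixing $\Gamma\cup\partial\D$. It is solved by any mesh whose shape minimizes $\J$
and for which $\JJ^\tau=\JJ^\D=0$.

Both tracking forces have the same form. For smooth $\rho,f>0$ on $(X,h)$ put
\begin{equation}\label{PG}
P=\tfrac12(\rho^2-f^2),\qquad G=(\rho-f)\nabla f,
\end{equation}
and, for vector fields $v\in H^1_0(X)$,
\begin{equation}\label{ell}
\ell_{\rho,f}(v)=-\int_X\big(P\dv v+\langle G,v\rangle\big)
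=\int_X\rho\,\langle\nabla(\rho-f),v\rangle .
\end{equation}
This is the derivative of $\frac12\int(\rho-f)^2$ when the mass is transported by
$v$. Let $\ell^M$ be this functional for $(\rho^M,f^M_\Gamma)$ on $\Gamma$, and
let $\ell^\D$ be the sum over both sides of those for $(\rho^\D,f^\D_\Gamma)$. The
regularized gradient $U$ of \cite{LS2} is defined by
\begin{equation}\label{system}
a(U,V)=\RHS[V]:=\SD(\Gamma)[V]+\alpha^\tau\ell^M(V^T)+\alpha^\D\ell^\D(\Proj V)
\qquad\text{for all }V.
\end{equation}
Here $a$ is a symmetric positive definite form, and $\Proj$ is a projection onto
the fields vanishing on $\Gamma\cup\partial\D$. The choice of both is left open in
\cite{LS2}. The unregularized gradient $U^\J$ solves $a(U^\J,\cdot)=\SD(\Gamma)$.

\subsubsection{Error Bounds Independent of the Mesh}
By \eqref{ell}, a vanishing force implies $\rho=f$ when the masses agree. This is
the characterization of stationary points in \cite{LS1}. The factor $\rho$ in
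\eqref{ell} suggests that a quantitative version deteriorates for degenerate
meshes. The next lemma shows that it does not.

\begin{lemma}[Uniform Error Bound]\label{L1}
Let $(h,f)$ range over a compact set of metrics and positive functions on $X$.
There is a constant $C$ such that every smooth $\rho>0$ with $\int\rho=\int f$
satisfies
\[
\|\rho-f\|_2+\|P\|_2\le C\|\ell_{\rho,f}\|_{H^{-1}} .
\]
\end{lemma}
\begin{proof}
Since $|\rho-f|\le2|P|/\min f$, it suffices to bound $P$. The functional
$\ell_{\rho,f}$ is represented by the one-form $\dd P-P\beta$, where
$\beta=2\,\dd f/(\rho+f)$. We have $|\beta|\le B$ with $B$ independent of $\rho$.
The volume densities of the metrics and their reciprocals are bounded in $C^1$, so
the norm of $\ell_{\rho,f}$ is uniformly equivalent to
$\|\dd P-P\beta\|_{H^{-1}}$.

If the assertion fails, there are $(h_j,f_j,\rho_j)$ such that
$Q_j=P_j/\|P_j\|_2$ satisfies $\dd Q_j-Q_j\beta_j\to0$ in $H^{-1}$. Along a
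subsequence, $\beta_j\to\beta$ weakly$^*$ in $L^\infty$, and $Q_j$ and
$Q_j\beta_j$ converge in $H^{-1}$, as they are bounded in $L^2$. We use the
inequality of Ne\v cas,
\[
\|Q\|_2\le C\big(\|\dd Q\|_{H^{-1}}+\|Q\|_{H^{-1}}\big),
\]
which holds on bounded Lipschitz domains \cite[Thrm.~IV.1.1]{BF} and on $X$ by
localization. It shows that $Q_j\to Q$ in $L^2$. Hence $\|Q\|_2=1$ and
$\dd Q=Q\beta$, so $Q\in H^1$.

For $\varepsilon>0$, the gradient of $\log(\varepsilon+Q^2)$ is bounded by $2B$.
As $X$ is connected, the oscillation of this function is bounded independently of
$\varepsilon$. Thus $|Q|$ lies between two positive constants. Then $Q$ is
Lipschitz and has one sign.

Put $m_j=(\rho_j+f_j)^{-1}$. These functions are uniformly bounded, and by the
Cauchy--Schwarz inequality
\[
\int m_j\vol_j\ge\frac{\vol_j(X)^2}{2\int f_j\vol_j}\ge c>0 .
\]
So $\int Qm_j\vol_j$ stays away from zero. Equality of the masses gives
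$\int Q_jm_j\vol_j=0$, which contradicts $Q_j\to Q$.
\end{proof}

\begin{theorem}[Quantitative Consistency]\label{T1}
Fix a shape $\Gamma$ and its targets. Let $H$ be $H^1(\D,\R^{n+1})$ or
$H^1_0(\D,\R^{n+1})$. Let $a$ be bounded and coercive on $H$, and let $\Proj$ be
linear and bounded on $H$. Then there is a constant $C$ such that
\begin{equation}\label{twosided}
\begin{split}
C^{-1}\|U\|_{H^1}\le\|U^\J\|_{H^1}
&+\alpha^\tau\|(\rho^M)^2-(f^M_\Gamma)^2\|_{H^{1/2}(\Gamma)}\\
&+\alpha^\D\|(\rho^\D)^2-(f^\D_\Gamma)^2\|_{L^2(\D)}\le C\|U\|_{H^1}
\end{split}
\end{equation}
for all meshes with shape $\Gamma$, all weights, and all $\J$ with
$\SD(\Gamma)\in H^*$. In particular,
$(\alpha^\tau)^2\JJ^\tau+(\alpha^\D)^2\JJ^\D\le C'\|U\|_{H^1}^2$, and $U=0$ if and
only if $\SD(\Gamma)=0$ and $\JJ^\tau=\JJ^\D=0$.
\end{theorem}
\begin{proof}
We write $\simeq$ for equivalence with constants as in the statement. Clearly
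$\|U\|_{H^1}\simeq\|\RHS\|_{H^*}$ and $\|U^\J\|_{H^1}\simeq\|\SD(\Gamma)\|_{H^*}$.

On fields vanishing on $\Gamma\cup\partial\D$ we have $\RHS=\alpha^\D\ell^\D$. So
the third summand in \eqref{system} has norm
$\simeq\alpha^\D\|\ell^\D\|_{H^{-1}}\le C\|\RHS\|$. Extend $\mathbf n$ smoothly to
$\D$. The map $V\mapsto V-\langle V,\mathbf n\rangle\mathbf n$ is bounded on $H$,
preserves $V^T$, and has values in the kernel of $\SD(\Gamma)$. Hence the second
summand also has norm at most $C\|\RHS\|$, and then so has the first. By the trace
theorem,
\[
\|\RHS\|\simeq\|\SD(\Gamma)\|+\alpha^\tau\|\ell^M\|_{H^{-1/2}(\Gamma)}
+\alpha^\D\|\ell^\D\|_{H^{-1}} .
\]
On each side, $|G|\le C|P|$ and Lemma~\ref{L1} give
$\|\ell_{\rho,f}\|_{H^{-1}}\simeq\|P\|_2$. On the closed manifold $\Gamma$ we have
$\ell^M=\nabla P-G$, and therefore
\[
\|P\|_{H^{1/2}}\simeq\|\nabla P\|_{H^{-1/2}}+\|P\|_2
\simeq\|\ell^M\|_{H^{-1/2}}+\|P\|_2\simeq\|\ell^M\|_{H^{-1/2}},
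\]
where the last step is Lemma~\ref{L1}.
\end{proof}

\begin{remark}[Intermediate Shapes Depend on the Metric]\label{R:metric}
Suppose that $\SD(\Gamma)=0$ but the mesh misses a target, so that $\RHS\ne0$.
Take any $W\in H$ with $\RHS[W]>0$, and let $\Pi$ be the projection onto
$\ker\RHS$ along $W$. For the bounded coercive form
\[
a(U,V)=\RHS[U]\,\RHS[V]/\RHS[W]+(\Pi U,\Pi V)_{H^1}
\]
the solution of \eqref{system} is $W$, which we may choose with non-zero normal
trace. Thus the invariance of intermediate shapes described in \cite{LS2} does not
follow from the form of the forces alone. It requires a suitable metric.
\end{remark}

\subsection{Parameterization Tracking on a Moving Manifold}\label{S:one}

\subsubsection{A Suitable Metric for Fields Vanishing on the Boundary}
A \emph{boundary weight} on $X$ is a smooth function $\zeta$ which is positive in
the interior and satisfies $\zeta=0$ and $\dd\zeta\ne0$ on $\partial X$. Fix
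$\mu>0$ and define
\begin{equation}\label{b}
b(u,v)=\int_X\Big(\dv u\,\dv v+\mu\langle\dd_\zeta u,\dd_\zeta v\rangle
+\frac{\langle u,v\rangle}{\zeta}\Big),\qquad
\dd_\zeta u:=\zeta\,\dd\Big(\frac u\zeta\Big).
\end{equation}
For comparison, on a Euclidean domain and for $u,v\in H^1_0$, the linear elasticity
form is
$\int\epsilon(u):\epsilon(v)=\int(\dv u\,\dv v+\frac12\langle\dd u,\dd v\rangle)$.

In the next two lemmas all constants are uniform for $(h,\zeta)$ in a compact set
of metrics and boundary weights. We use Hardy's inequality in the form
\begin{equation}\label{hardy}
\|v/\zeta\|_{H^k}\le C\|v\|_{H^{k+1}},\qquad v\in H^{k+1}\cap H^1_0,\quad k\ge0 .
\end{equation}
To see it, take a boundary chart $\{x_N\ge0\}$. There $\zeta/x_N$ is smooth and
positive, and $v/x_N=\int_0^1\partial_Nv(x',sx_N)\,\dd s$. Now differentiate and
apply Minkowski's inequality.

\begin{lemma}[Coercivity and Regularity]\label{L2}
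The form $b$ is bounded and coercive on $H^1_0$. The associated operator $L$ is an
isomorphism from $H^{k+2}\cap H^1_0$ onto $H^k$ for every integer $k\ge-1$.
\end{lemma}
\begin{proof}
Put $\nu=\nabla\zeta$, so that $\dd_\zeta u=\dd u-\zeta^{-1}\nu\wedge u$.
Boundedness follows from \eqref{hardy}. For coercivity let $u=\zeta z$, with $z$
smooth and compactly supported in the interior. Then
\begin{align*}
|\dd u|^2-|\dd_\zeta u|^2
&=2\zeta\langle\dd z,\nu\wedge z\rangle+|\nu|^2|z|^2-\langle\nu,z\rangle^2,\\
\langle\dd z,\nu\wedge z\rangle
&=\tfrac12\nabla_\nu|z|^2-\nabla_z\langle\nu,z\rangle+\nabla^2\zeta(z,z).
\end{align*}
Integrate the first two terms of the second line by parts. The contributions
$|\nu|^2|z|^2$ cancel, and we obtain
\[
\int\big(|\dd u|^2-|\dd_\zeta u|^2\big)
=\int\Big(\langle\nu,z\rangle^2+2\zeta\langle\nu,z\rangle\dv z
+\zeta\big(2\nabla^2\zeta(z,z)-\Delta\zeta\,|z|^2\big)\Big).
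\]
The first two terms on the right add up to $(\dv u)^2-\zeta^2(\dv z)^2$. The last
is at most $C|u|^2/\zeta$. Hence $\int|\dd u|^2\le Cb(u,u)$. Bochner's identity
$\int|\nabla u|^2=\int(|\dd u|^2+(\dv u)^2-\operatorname{Ric}(u,u))$ and density
give coercivity. This settles the case $k=-1$.

The formal adjoint of $\dd_\zeta$ is $\dd^*-\zeta^{-1}\iota_\nu$. Moreover
$\dd^*(\zeta^{-1}\beta)=\zeta^{-1}\dd^*\beta+\zeta^{-2}\iota_\nu\beta$ for
two-forms $\beta$. So the terms containing $\zeta^{-2}$ cancel in $L$, and
\[
Lu=-\nabla\dv u+\mu\,\dd^*\dd u
+\zeta^{-1}\big(u-\mu\,\dd^*(\nu\wedge u)-\mu\,\iota_\nu\dd u\big).
\]
The principal symbol of the bracket at a covector $\xi$ is a multiple of
$u\mapsto\xi\langle u,\nu\rangle-\nu\langle u,\xi\rangle$. It vanishes when $\xi$
is parallel to $\nu$. In a boundary chart, the coefficient of $\partial_Nu$ in the
bracket is therefore divisible by $x_N$, and
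\begin{equation}\label{structure}
L=L_0+\frac1{x_N}\Big(A_0+\sum_{1\le i<N}A_i\partial_i\Big).
\end{equation}
Here the $A_i$ are smooth matrices, and $L_0$ is a strongly elliptic second order
system with smooth coefficients. By \eqref{hardy}, every operator of this form,
elliptic or not, maps $H^{k+1}\cap H^1_0$ boundedly to $H^{k-1}$ for $k\ge0$. For
$k=0$ one applies \eqref{hardy} to the test function.

Let $k\ge0$, assume the assertion for $k-1$, and let $u\in H^1_0$ with
$Lu\in H^k$. Then $u\in H^{k+1}$, and $[L,\chi]u\in H^k$ for smooth $\chi$ by
\eqref{hardy}. So we may assume that $u$ is supported in one chart. Interior charts
are classical. In a boundary chart let $\delta$ be a difference quotient in a
direction $i<N$. The commutator $[\delta,L]u$ is an operator of the form
\eqref{structure}, with uniformly smooth coefficients, applied to a translate of
$u$. Hence $L\delta u$ is bounded in $H^{k-1}$, and the induction hypothesis gives
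$\partial_iu\in H^{k+1}\cap H^1_0$. By \eqref{hardy}, all terms of $Lu$ other than
the one with $\partial_N^2u$ now lie in $H^k$. The coefficient of that term is
invertible. Thus $u\in H^{k+2}$, with the corresponding estimate.
\end{proof}

The purpose of the weight is the gain of one derivative for $F$ in the next lemma.

\begin{lemma}[Estimates for the Effective Flux]\label{L3}
Let $Z=(P,G)$ consist of an arbitrary smooth function and vector field. Let
$u\in H^1_0$ solve $Lu=G-\nabla P$, and put $F=\dv u-P$. There is
$q\in(2,\infty)$, depending only on $N$, such that
\begin{align}
\|u\|_{H^{m+1}}+\|F\|_{H^{m+1}}&\le C_m\|Z\|_{H^m} &&(m\ge0),\label{fa}\\
\|u\|_\infty+\|F\|_\infty&\le C\|Z\|_q,\label{fb}\\
\|u\|_{C^1}&\le\varepsilon+C_{m,\varepsilon}\|Z\|_\infty\log(e+\|Z\|_{H^m})
&&(m>N/2,\ \varepsilon>0).\label{fc}
\end{align}
\end{lemma}
\begin{proof}
\emph{Step 1: Sobolev estimates.}
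By Lemma~\ref{L2}, $u$ is smooth and satisfies its part of \eqref{fa}. If $P=0$,
the same lemma bounds $u$ in $H^{m+2}$, and hence $F$ in $H^{m+1}$. By linearity it
remains to treat $G=0$. The field $z=u-\zeta\nabla F$ is smooth, vanishes on
$\partial X$, and satisfies $\dd_\zeta z=\dd_\zeta u$. Testing the equation with
$z$ gives
\[
0=\int\Big(F\dv z+\mu|\dd_\zeta z|^2+\frac{\langle u,z\rangle}\zeta\Big)
=\int\Big(\mu|\dd_\zeta z|^2+\frac{|z|^2}\zeta\Big).
\]
Therefore
\begin{equation}\label{flux}
\nabla F=u/\zeta\qquad\text{if }G=0 .
\end{equation}
Together with \eqref{hardy} and $\|F\|_2\le C\|P\|_2$, this proves \eqref{fa}.

\emph{Step 2: Data vanishing near a point.}
We work in a finite atlas. Let $B_r$ be the part in $X$ of the coordinate ball of
radius $r\le r_0$ around $x\in X$, where $r_0\le1$ is small and fixed. Suppose that
$Z=0$ on $B_r$. We claim that, for some $\theta=\theta(N)>0$,
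\begin{equation}\label{local}
|\partial u(x)|\le Cr^{-N/2}\|Z\|_2,\qquad
|u(x)|+|F(x)|\le Cr^{\theta-N/2}\|Z\|_2 .
\end{equation}
Normalize $\|Z\|_2=1$, so that $\|u\|_{H^1}\le C$. Let $\bar u=0$ if $B_r$ meets
$\partial X$, and let $\bar u$ be the coordinate mean of $u$ over $B_r$ otherwise.
Put $v=u-\bar u$. Then $|\bar u|\le Cr^{-N/2}$. Also $\|v\|_{L^2(B_r)}\le Cr$, by
\eqref{hardy} in the first case and by Poincar\'e's inequality in the second.

Call $\chi$ a cutoff of scale $r$ if it is supported in $B_r$ and
$|\partial^j\chi|\le C_jr^{-j}$ for all $j$. We show that all such cutoffs satisfy
\[
\|\chi v\|_{H^k}\le C_kr^{1-k}\qquad(k\ge0).
\]
This is clear for $k\le1$. Assume it up to some $k\ge1$. We have $\chi v\in H^1_0$
and $L(\chi v)=[L,\chi]v-\chi L\bar u$. By \eqref{structure} and \eqref{hardy},
\[
\|L(\chi v)\|_{H^{k-1}}\le C\big(\|(\partial\chi)v\|_{H^k}
+\|(\partial^2\chi)v\|_{H^{k-1}}+\|\chi\bar u\|_{H^k}\big)\le Cr^{-k},
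\]
since $r\partial\chi$ and $r^2\partial^2\chi$ are again cutoffs of scale $r$.
Lemma~\ref{L2} completes the induction.

We apply the scaled Sobolev inequality
\begin{equation}\label{sob}
\|\phi\|_\infty\le C\big(r^{-N/2}\|\phi\|_2+r^{m-N/2}\|\phi\|_{H^m}\big)
\qquad(m>N/2,\ r\le1)
\end{equation}
to the derivatives of $\chi v$. On $B_{r/2}$ this gives
$|u|+|\partial u|\le Cr^{-N/2}$ and $|\partial^2u|\le Cr^{-1-N/2}$. Since $F=\dv u$
there, the pair $W=(u,F)$ satisfies $|\partial W|\le Cr^{-1-N/2}$ on $B_{r/2}$. By
\eqref{fa} with $m=0$, we also have $\|W\|_p\le C$ for some $p=p(N)>2$. Comparing
$W(x)$ with its mean over $B_s$, we get
\[
|W(x)|\le C\big(s\,r^{-1-N/2}+s^{-N/p}\big)\qquad(s\le r/2).
\]
Choose $\theta>0$ with $(1+\theta)N/p\le N/2-\theta$, and take
$s=r^{1+\theta}/2$. This proves \eqref{local}.

\emph{Step 3: Summation over scales.}
Let $r_j=2^{-j}r_0$. Let $\chi_j$ be cutoffs of scale $r_j$ with $\chi_j=1$ on
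$B_{r_j/2}$, and put $\chi_{-1}=1$. Decompose
\[
Z=\sum_{j=0}^JZ_j+\chi_JZ,\qquad Z_j=(\chi_{j-1}-\chi_j)Z .
\]
Then $Z_j=0$ on $B_{r_j/2}$, and $\|Z_j\|_2\le Cr_j^{N/2-N/q}\|Z\|_q$ for
$2\le q\le\infty$. By \eqref{local}, $Z_j$ contributes at most
$Cr_j^{\theta-N/q}\|Z\|_q$ to $|W(x)|$, and at most $C\|Z\|_\infty$ to
$|u(x)|+|\partial u(x)|$.

For the remainder we use Moser's inequality \cite[Ch.~13, \S3]{Taylor},
\begin{equation}\label{moser}
\|\partial^i\phi\,\partial^j\psi\|_2\le
C\big(\|\phi\|_\infty\|\psi\|_{H^m}+\|\psi\|_\infty\|\phi\|_{H^m}\big)
\qquad(i+j\le m).
\end{equation}
It gives $\|\chi_JZ\|_{H^m}\le C(\|Z\|_{H^m}+r_J^{N/2-m}\|Z\|_\infty)$. Also
$\|\chi_JZ\|_2\le Cr_J^{N/2}\|Z\|_\infty$. By \eqref{fa} and \eqref{sob}, the pair
$W_J$ generated by $\chi_JZ$ satisfies
\[
\|W_J\|_{C^1}\le C\big(\|Z\|_\infty+2^{-J/2}\|Z\|_{H^m}\big)\qquad(m>N/2).
\]
As $J\to\infty$, $W_J$ tends to zero in $L^2$, and hence uniformly. Summation with
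$q>\max(2,N/\theta)$ gives \eqref{fb}. For finite $J$ we get
\[
\|u\|_{C^1}\le C\big((J+1)\|Z\|_\infty+2^{-J/2}\|Z\|_{H^m}\big).
\]
Taking the least $J\ge0$ with $C2^{-J/2}\|Z\|_{H^m}\le\varepsilon$ gives
\eqref{fc}.
\end{proof}

\subsubsection{Convergence of the Tracking Flow}
Let $\omega\ge0$ be continuous and integrable on $[0,\infty)$. A smooth family
$x_t$ of maps or tensors on a compact manifold is \emph{$\omega$-controlled} if
$\|\partial_tx_t\|_{C^k}\le C_k\,\omega(t)$ for every $k$. For $\lambda>0$ put
\[
\omega_\lambda(t)=e^{-\lambda t}+\int_0^te^{-\lambda(t-s)}\omega(s)\,\dd s .
\]
This function tends to zero, decreases in $\lambda$, and solves
$\omega_\lambda'=-\lambda\omega_\lambda+\omega$. Consequently, for
$\kappa\ge2\lambda$,
\begin{gather}
\int_t^\infty\lambda\omega_\lambda=\omega_\lambda(t)+\int_t^\infty\omega,
\label{om1}\\
\int_0^te^{-\lambda(t-s)}\omega_\kappa(s)\,\dd s
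=\int_0^te^{-\kappa(t-s)}\omega_\lambda(s)\,\dd s
=\frac{\omega_\lambda(t)-\omega_\kappa(t)}{\kappa-\lambda}
\le\frac2\kappa\,\omega_\lambda(t).\label{om2}
\end{gather}

Consider $\omega$-controlled data $(h_t,\zeta_t,f_t)$ on $X$ which stay in a compact
set $\mathcal K$ of metrics, boundary weights and positive functions. Write $b_t$
and $\vol_t$ for the corresponding form \eqref{b} and volume. By Lemmas~\ref{L1}
and~\ref{L2} there is $\gamma>0$ such that
\begin{equation}\label{gamma}
f_t^2\ge4\gamma,\qquad
\sup_{v\ne0}\frac{\ell_{\rho,f_t}(v)^2}{b_t(v,v)}\ge\gamma\int(\rho-f_t)^2\vol_t
\end{equation}
for all $t$ and all smooth $\rho>0$ with the same mass as $f_t$. Note that
\eqref{gamma} is preserved when the data are pulled back by diffeomorphisms of $X$.

\begin{theorem}[Tracking Flow for Large Data]\label{T2}
In this situation let $\rho_0>0$ be smooth, with
$\int\rho_0\vol_0=\int f_t\vol_t$ for all $t$. For every $\alpha>0$ the system
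\begin{equation}\label{track}
\begin{gathered}
\partial_t\eta_t=u_t\circ\eta_t,\qquad\eta_0=\id,\qquad
\rho_t\vol_t=(\eta_t)_*(\rho_0\vol_0),\\
u_t\in H^1_0,\qquad b_t(u_t,\cdot)=-\alpha\,\ell_{\rho_t,f_t}
\end{gathered}
\end{equation}
has a smooth solution on $[0,\infty)$, which is unique on every interval
$[0,T]$. The maps $\eta_t$ are diffeomorphisms fixing $\partial X$ pointwise, and
\begin{equation}\label{decay}
\|\rho_t-f_t\|_{C^k}+\alpha^{-1}\|u_t\|_{C^k}\le C_k\,\omega_{\gamma\alpha}(t).
\end{equation}
The constants depend only on $k$, $\mu$, $\mathcal K$, $\gamma$, $\rho_0$, the
control constants of the data and an upper bound for $\int_0^\infty\omega$. They do
not depend on $\alpha$.
\end{theorem}
\begin{proof}
Passing to the time variable $\alpha t$ replaces $\omega$ by
$\alpha^{-1}\omega(\cdot/\alpha)$, which has the same integral. So we may assume
$\alpha=1$. Put $w=\log(\rho/f)$, and define $S$ by
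$\partial_t(f\vol)=Sf\vol$. Then $\|S\|_{C^k}\le C_k\omega$. With $Z=(P,G)$ from
\eqref{PG}, the velocity $u$ is the field of Lemma~\ref{L3}. The continuity
equation for $\rho$ becomes
\begin{equation}\label{w}
\partial_tw+\nabla_uw=-P-R-S,\qquad
P=\tfrac12f^2(e^{2w}-1),\qquad R=F+\nabla_u\log f .
\end{equation}
Conversely, a smooth solution of \eqref{w} yields one of \eqref{track} by
integrating $u$.

\emph{Step 1: Local existence and uniqueness.}
We use the inner product $(w,z)_{H^m}=\sum_{|I|\le m}(Y^Iw,Y^Iz)_{L^2}$. Here $Y^I$
runs over the words in a fixed finite family of vector fields spanning all tangent
spaces. The commutator $[Y^I,\nabla_u]w$ consists of terms
$\partial^iu\,\partial^jw$ with $j\le m$ and $i+j\le m+1$. Since $u=0$ on
$\partial X$, integration by parts and \eqref{moser} give
\begin{equation}\label{transport}
|(\nabla_uw,w)_{H^m}|\le
C\big(\|u\|_{C^1}\|w\|_{H^m}+\|u\|_{H^{m+1}}\|w\|_\infty\big)\|w\|_{H^m}.
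\end{equation}
Recall also that $\|\phi(w)\|_{H^m}\le C\|w\|_{H^m}$ for smooth $\phi$ with
$\phi(0)=0$, where $C$ depends on a bound for $\|w\|_\infty$
\cite[Ch.~13, \S3]{Taylor}. For uniformly bounded $w$, \eqref{fa} thus yields
\begin{equation}\label{tame}
\|u\|_{H^{m+1}}+\|P\|_{H^m}+\|R\|_{H^{m+1}}\le C\|w\|_{H^m},
\end{equation}
and the map $w\mapsto(u,P,R)$ is Lipschitz in $L^2$. By \eqref{structure}, $L_t$ is
a smooth family of isomorphisms, so $L_t^{-1}$ depends smoothly on $t$.

Starting from the initial value, solve successively
\[
\partial_tw^{j+1}+\nabla_{u[w^j]}w^{j+1}=-(P+R)[w^j]-S
\]
by characteristics. Fix $m_0>N/2+1$. By \eqref{transport} and \eqref{tame}, the
iterates are bounded in $H^{m_0}$ on a short interval. For bounded initial times,
its length depends only on the $H^{m_0}$-norm of the initial value. On that
interval, for every $m$,
\[
\tfrac{\dd}{\dd t}\|w^{j+1}\|_{H^m}
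\le C_m\big(1+\|w^j\|_{H^m}+\|w^{j+1}\|_{H^m}\big),
\]
so the iterates are bounded in every $H^m$. In particular they are bounded in
$C^1$. Hence $D_j=\|w^{j+1}-w^j\|_2$ satisfies $D_j'\le C(D_j+D_{j-1})$ and
$D_j(0)=0$, so $\sum D_j$ converges. The limit of the iterates is smooth in space,
and smooth in time by the equation. The same $L^2$-estimate gives uniqueness. It
remains to prove a priori bounds on the maximal interval of existence.

\emph{Step 2: Upper bound.}
We have $|G|\le C|P|$ and $|P|^{1/2}\le\rho+f$. By \eqref{fb} and conservation of
mass,
\begin{equation}\label{Rbound}
\|R\|_\infty\le C\|P\|_q\le C\|P\|_\infty^{1-1/(2q)} .
\end{equation}
The function $\overline w(t)=\max w$ is locally Lipschitz. For almost every $t$,
its derivative equals $\partial_tw$ at a maximum point. There $\nabla_uw=0$,
because $\nabla w=0$ at an interior point and $u=0$ at a boundary point. If
$\overline w\ge1$, then $P\ge ce^{2\overline w}$ at that point, while
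$\|P\|_\infty\le Ce^{2\overline w}$. By \eqref{w} and \eqref{Rbound}, there is $K$
such that $\overline w\,'\le C\omega$ almost everywhere on $\{\overline w\ge K\}$.
Hence $w\le C$. So $\rho$ and $P$ are bounded, and $|P|\le C|\rho-f|$.

\emph{Step 3: Decay in $L^2$.}
Let $y^2=\int(\rho-f)^2\vol_t$. Since $\rho$ is bounded, the time dependence of $h$
and $f$ contributes at most $C\omega y$ to the derivative of $y^2$. By \eqref{ell},
\eqref{track} and \eqref{gamma},
\[
\tfrac12(y^2)'\le\ell_{\rho,f}(u)+C\omega y\le-\gamma y^2+C\omega y .
\]
Thus $y\le C\omega_\gamma$. Interpolating $\|P\|_q$ between $\|P\|_2$ and
$\|P\|_\infty$ in \eqref{Rbound}, we find
\begin{equation}\label{Rsmall}
\|R\|_\infty\le\varepsilon\|P\|_\infty+C_\varepsilon\,\omega_\gamma
\qquad(\varepsilon>0).
\end{equation}

\emph{Step 4: Lower bound and integrability in $L^\infty$.}
Where $w\le-1$ we have $-P\ge c$. Since $P$ is bounded, \eqref{w} and
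\eqref{Rsmall} with small $\varepsilon$ show that $\underline w=\min w$ satisfies
$\underline w'\ge-C(\omega_\gamma+\omega)$ almost everywhere on
$\{\underline w\le-1\}$. By \eqref{om1}, $w\ge-C$. Now $P/w$ lies between two
positive constants. Evaluating \eqref{w} at a maximum point of $|w|$ and using
\eqref{Rsmall} again, we get
\[
\tfrac{\dd}{\dd t}\|w\|_\infty\le-c\|w\|_\infty+C(\omega_\gamma+\omega).
\]
Therefore
\begin{equation}\label{integrable}
\int\|w\|_\infty\,\dd t\le C .
\end{equation}

\emph{Step 5: Higher derivatives.}
Let $m\ge m_0$ and $A=\|w\|_{H^m}$. Write $P=f^2w+f^2w\,\phi(w)$, with $\phi$ smooth
and $\phi(0)=0$. By \eqref{gamma} and \eqref{moser},
\[
(P,w)_{H^m}\ge(4\gamma-C\|w\|_\infty)A^2-C\|w\|_{H^{m-1}}A .
\]
By \eqref{tame}, $\|R\|_{H^m}\le C\|w\|_{H^{m-1}}$. Together with
\eqref{transport}, this gives
\[
A'\le\big(-4\gamma+C\|w\|_\infty+C\|u\|_{C^1}\big)A+C\|w\|_{H^{m-1}}+C\omega .
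\]
Interpolation and $\|w\|_2\le Cy$ give
$C\|w\|_{H^{m-1}}\le\gamma A+C'\omega_\gamma$. Applying \eqref{fc} with
$C\varepsilon=\gamma$, we arrive at
\begin{equation}\label{A}
A'\le\big(-2\gamma+C\|w\|_\infty\log(e+A)\big)A+C(\omega_\gamma+\omega).
\end{equation}
Hence $z=\log(e+A)$ satisfies $z'\le C\|w\|_\infty z+C(\omega_\gamma+\omega)$. By
\eqref{integrable} and Gronwall's lemma, $A$ is bounded. So the solution is global.
We insert this bound into the logarithm in \eqref{A} and use \eqref{integrable}
once more. With \eqref{om2} this yields
\[
A(t)\le Ce^{-2\gamma t}
+C\int_0^te^{-2\gamma(t-s)}(\omega_\gamma+\omega)\,\dd s\le C\omega_\gamma(t).
\]
As $m$ is arbitrary, \eqref{decay} follows from \eqref{tame} and Sobolev's
embedding.
\end{proof}

\begin{remark}[Existence of Solutions to the Bi-Level Problem]
Let $\Gamma$ minimize $\J$. Apply Theorem~\ref{T2} with $\omega=0$ on $\Gamma$,
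starting from any parameterization, and on both sides of $\Gamma$, starting from
any density of the correct mass. The flows converge exponentially to
diffeomorphisms which attain the targets. This recovers the existence part of
\cite[Thrm.~3]{LS2}, with solutions obtained as limits of gradient flows. The
volume map is piecewise smooth. The smoothness asserted in \cite{LS2} has to be
read in this sense as well: if the initial density is continuous and the target
jumps across $\Gamma$, no $C^1$-diffeomorphism attains the target.
\end{remark}

\subsection{Simultaneous Shape and Mesh Quality Optimization}\label{S:sim}

\subsubsection{The Metric and the Regularized Flow}
For each shape $\Gamma$ under consideration we choose an inner product $s_\Gamma$
on $C^\infty(\Gamma)$ and a function $\zeta_\Gamma$ which is a boundary weight on
both sides. We also choose a linear operator $E_\Gamma$ extending smooth fields on
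$\Gamma$ to the space $\mathcal V_\Gamma$ of continuous, piecewise smooth fields
which vanish on $\partial\D$.

Let $b^M$ be the form \eqref{b} on $\Gamma$ with $\zeta=1$. Let $b^\D$ be the sum
of the forms \eqref{b} on both sides with weight $\zeta_\Gamma$. On
$\mathcal V_\Gamma$ we put $\Proj V=V-E_\Gamma(V|_\Gamma)$ and
\begin{equation}\label{metric}
a(U,V)=s_\Gamma\big(\langle U,\mathbf n\rangle,\langle V,\mathbf n\rangle\big)
+b^M(U^T,V^T)+b^\D(\Proj U,\Proj V).
\end{equation}
This form is symmetric and positive definite, and it depends on the mesh only
through its shape. The \emph{regularized flow} is
\begin{equation}\label{flow}
\partial_t\Psi_t=-U_t\circ\Psi_t,\qquad\Psi_0=\id,
\end{equation}
where $U_t$ solves \eqref{system} for the mesh $\Psi_t$ and the metric
\eqref{metric}. Solutions are families of meshes which are smooth in $(t,x)$ on
each side of $M$.

The \emph{unregularized flow} moves $\Gamma$ with normal velocity $-v_\Gamma$,
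where $s_\Gamma(v_\Gamma,\langle V,\mathbf n\rangle)=\SD(\Gamma)[V]$. This covers
the gradient flow of any symmetric, bounded and coercive form $a_0$ on
$H^1_0(\D,\R^{n+1})$, such as linear elasticity. Indeed, take the
Steklov--Poincar\'e type metric (cf.~\cite{SSW})
\begin{equation}\label{SP}
s_\Gamma(v,v)=\min\{a_0(V,V):\langle V,\mathbf n\rangle=v\text{ on }\Gamma\}.
\end{equation}
The $a_0$-gradient of $\J$ is $a_0$-orthogonal to all fields with zero normal
trace. So it is the minimal extension of its own normal trace, and this trace is
$v_\Gamma$.

A \emph{motion} is a smooth family $\Theta_t$, $0\le t<T\le\infty$, of
diffeomorphisms of $\D$ fixing $\partial\D$ pointwise, with $\Theta_0=\id$. By
isotopy extension, every smooth family of shapes starting at $M$ has the form
$\Gamma_t=\Theta_t(M)$. A motion has \emph{finite length} if $T=\infty$, it is
$\omega$-controlled for some continuous integrable $\omega$, and its limit
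$\Theta_\infty$ is a diffeomorphism. We assume that the data depend regularly on
the shape, in the following sense.
\begin{itemize}
\item[(R)] Along every motion, the compositions of $f^M_{\Gamma_t}$,
$f^\D_{\Gamma_t}$ and $\zeta_{\Gamma_t}$ with $\Theta_t$ are (piecewise) smooth in
$(t,x)$. So is $(E_{\Gamma_t}e_t)\circ\Theta_t$ whenever $e_t\circ\Theta_t$ is
smooth. For a motion of finite length, the first three are $\omega$-controlled and
converge to the corresponding data of $\Gamma_\infty$, and
$\|E_{\Gamma_t}e\|_{C^k}\le C_k\|e\|_{C^{k+1}}$ uniformly in $t$.
\end{itemize}
Section~\ref{S:impl} shows that the targets and the least squares projection
proposed in \cite{LS2} are admissible.

\subsubsection{Global Existence, Invariance of Shapes and Convergence}

\begin{theorem}[Convergence of Volume and Shape Regularized Flows]\label{T3}
Let $g^M$ and $g^\D$ be arbitrary initial densities, and assume (R). Let
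$\Gamma_t=\Theta_t(M)$, $0\le t<T\le\infty$, solve the unregularized flow of $\J$.
Then the following holds for all weights $\alpha^\tau,\alpha^\D>0$.
\begin{enumerate}
\item[(i)] The regularized flow \eqref{flow} has exactly one solution on $[0,T)$
with $\Psi_t(M)=\Gamma_t$. Conversely, the shapes of every solution of \eqref{flow}
solve the unregularized flow.
\item[(ii)] Suppose that the motion has finite length. There are constants $c>0$
and $C_k$, independent of $t$ and of both weights, such that with
$\lambda=c\min(\alpha^\tau,\alpha^\D)$ and for all $k$
\begin{align}
\|\Psi_t\|_{C^k}+\|\Psi_t^{-1}\|_{C^k}&\le C_k,\label{m1}\\
\|\rho^M_t-f^M_{\Gamma_t}\|_{C^k}+\|\rho^\D_t-f^\D_{\Gamma_t}\|_{C^k}
&\le C_k\,\omega_\lambda(t),\label{m2}\\
\|\Psi_t-\Psi_\infty\|_{C^k}
&\le C_k\Big(\omega_\lambda(t)+\int_t^\infty\omega\Big).\label{m3}
\end{align}
The limit $\Psi_\infty$ is a mesh with shape $\Gamma_\infty$ and
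$\JJ^\tau=\JJ^\D=0$. If $\Gamma_\infty$ minimizes $\J$, then $\Psi_\infty$ solves
the bi-level problem. For given targets, $c$ does not depend on the initial
densities.
\item[(iii)] Without the assumption of finite length, \eqref{m1} and \eqref{m2}
hold on every interval $[0,T']$ with $T'<T$, with $\omega_\lambda(t)$ replaced by
$e^{-\lambda t}+\lambda^{-1}$. The constants depend on $T'$, but not on the
weights.
\end{enumerate}
\end{theorem}
\begin{proof}
The components $\langle V,\mathbf n\rangle$, $V^T$ and $\Proj V$ determine
$V\in\mathcal V_\Gamma$, and they can be prescribed independently. So
\eqref{system} with the metric \eqref{metric} is equivalent to
\begin{equation}\label{split}
\langle U,\mathbf n\rangle=v_\Gamma,\qquad
b^M(U^T,\cdot)=\alpha^\tau\ell^M,\qquad
b^\D(\Proj U,\cdot)=\alpha^\D\ell^\D .
\end{equation}
The first equation gives the converse statement in (i).

We first consider an arbitrary motion of finite length, with normal velocity
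$-v_t$. We solve \eqref{flow} and \eqref{split} with $v_t$ in place of $v_\Gamma$.
The following consequence of Gronwall's lemma is used repeatedly. Suppose that
smooth fields on a compact manifold are tangent to the boundary and bounded in each
$C^k$ by $C_k\omega(t)$. Then their flow and its inverse are bounded in each $C^k$
and are $\omega$-controlled. The constants depend only on the $C_k$ and on
$\int\omega$.

By (R), the data on $\Gamma_t$ and on its two sides, pulled back by $\Theta_t$,
stay in compact sets. Choose $\gamma$ such that \eqref{gamma} holds for all three.
The same $\gamma$ serves after any further pullback, and it does not depend on the
weights or the initial densities. Put
\[
\kappa_1=\gamma\alpha^\tau,\qquad\kappa_2=\gamma\alpha^\D,\qquad
\lambda=\tfrac12\min(\kappa_1,\kappa_2).
\]

\emph{Step 1: The surface mesh.}
Let $\xi_t$ be the flow on $M$ of $-(D\Theta_t)^{-1}(\partial_t\Theta_t)^T$, and
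put $\psi_t=\Theta_t\circ\xi_t$. Then $\psi_t:M\to\Gamma_t$ is $\omega$-controlled
and has velocity $-v_t\mathbf n$. Apply Theorem~\ref{T2} on $M$ with
$\alpha=\alpha^\tau$, $\zeta=1$, $\rho_0=g^M$, and the metric and target pulled
back by $\psi_t$. Call the solution $(\eta^M_t,u^M_t)$ and put
$\varphi_t=\psi_t\circ\eta^M_t$. The velocity of $\varphi_t$, as a field on
$\Gamma_t$, is
\[
e_t=-v_t\mathbf n+(\psi_t)_*u^M_t .
\]
By \eqref{decay}, the surface density error is at most $C_k\omega_{\kappa_1}$ in
$C^k$. Moreover $\|e_t\|_{C^k}\le C_k\hat\omega(t)$, where by \eqref{om1}
\[
\hat\omega:=\omega+\kappa_1\omega_{\kappa_1},\qquad
\int_0^\infty\hat\omega=1+2\int_0^\infty\omega .
\]
This integral does not depend on $\alpha^\tau$.

\emph{Step 2: Extension to the hold-all domain.}
The field
\[
(D\Theta_t)^{-1}\big((E_{\Gamma_t}e_t)\circ\Theta_t-\partial_t\Theta_t\big)
\]
is continuous, piecewise smooth and zero on $\partial\D$. It is tangent to $M$,
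since $e_t$ has the normal velocity of $\Gamma_t$. By (R), it is bounded in $C^k$
by $C_k\hat\omega$. Let $\Lambda_t$ be its flow, and put
$\Xi_t=\Theta_t\circ\Lambda_t$. Then $\Xi_t$ is a mesh with velocity
$E_{\Gamma_t}e_t$, and $\Xi_t|_M=\varphi_t$.

The maps $\Lambda_t^{\pm1}$ are bounded in every $C^k$ independently of the
weights. Pull back the Euclidean metric, $\zeta_{\Gamma_t}$ and $f^\D_{\Gamma_t}$
by $\Xi_t$. The resulting data are $\hat\omega$-controlled and, by the
Arzel\`a--Ascoli theorem, stay in a compact set. Neither this set nor the control
constants depend on the weights.

\emph{Step 3: The volume mesh.}
Apply Theorem~\ref{T2} to these data on $\D^\inn_M$ and on $\D^\out_M$, with
$\alpha=\alpha^\D$ and $\rho_0=g^\D$. Both solutions fix $M$ and $\partial\D$, so
they combine to a mesh $\eta^\D_t$ with velocity $u^\D_t$. Put
$\Psi_t=\Xi_t\circ\eta^\D_t$. Then $\Psi_t|_M=\varphi_t$, and \eqref{flow} holds
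with
\[
-U_t=E_{\Gamma_t}e_t+(\Xi_t)_*u^\D_t .
\]
We have $\langle U_t,\mathbf n\rangle=v_t$, $U_t^T=-(\psi_t)_*u^M_t$ and
$\Proj U_t=-(\Xi_t)_*u^\D_t$. The maps $\psi_t$ and $\Xi_t$ are isometries for the
pulled back metrics. Hence the equations \eqref{track} turn into the last two
equations of \eqref{split}.

For uniqueness, let $\Psi_t$ be any solution with shapes $\Gamma_t$ on some
interval. Then $\psi_t^{-1}\circ\Psi_t|_M$ solves the system of Step~1, which
determines $\Xi_t$. In turn, $\Xi_t^{-1}\circ\Psi_t$ solves the systems of Step~3.
So uniqueness follows from Theorem~\ref{T2}.

\emph{Step 4: Estimates.}
The volume density error is at most $C_k\hat\omega_{\kappa_2}$ in $C^k$. By
\eqref{om2}, $\hat\omega_{\kappa_2}\le\hat\omega_\lambda\le3\omega_\lambda$. With
Step~1 this proves \eqref{m2}. The velocities of $\Lambda_t$ and $\eta^\D_t$ are
bounded in $C^k$ by $C_k\check\omega$, where
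$\check\omega=\hat\omega+\kappa_2\hat\omega_{\kappa_2}$. Using \eqref{om1} twice,
\[
\int_t^\infty\check\omega
=4\int_t^\infty\omega+2\omega_{\kappa_1}(t)+\hat\omega_{\kappa_2}(t)
\le4\int_t^\infty\omega+5\omega_\lambda(t).
\]
At $t=0$ the right hand side does not depend on the weights, which gives
\eqref{m1}. Hence $\Psi_t$ is $\check\omega$-controlled, and \eqref{m3} follows. By
\eqref{m1} the limit is a mesh. By \eqref{m2} and (R) it attains both targets. This
proves (ii).

\emph{Step 5: Finite time intervals.}
Let $T'<T$. Choose a smooth $\vartheta$ with $0\le\vartheta'\le1$ which is the
identity on $[0,T']$ and eventually equals a constant less than $T$. The motion
$\Theta_{\vartheta(t)}$ has finite length with $\omega=\vartheta'$, and then
$\omega_\lambda\le e^{-\lambda t}+\lambda^{-1}$. Steps~1--4 give a unique solution
of \eqref{flow} on $[0,T']$, together with the estimates in (iii). By uniqueness,
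the solutions for different $T'$ agree. This proves (i).
\end{proof}

\begin{remark}[Rates and Choice of Weights]
If $\omega=e^{-\sigma t}$, the mesh converges with the same rate $\sigma$ as soon as
$\lambda>\sigma$. If $\omega=(1+t)^{-p}$ with $p>1$, the density errors are
$O(t^{-p})$ and the mesh converges like $t^{1-p}$. By (iii), large weights enforce
the targets up to $O(1/\min(\alpha^\tau,\alpha^\D))$ at intermediate shapes, after
an initial layer. They change neither the shapes nor the bound \eqref{m1}, which
also controls the aspect ratios of cells.
\end{remark}

\section{Realization of the Method}\label{S:impl}

\subsection{Constructing Targets, Weights and Projections}
The targets of \cite{LS2} are restrictions of fixed smooth positive functions on
$\D$ to $\Gamma$ and to its sides, rescaled to the correct masses. They satisfy (R)
by the chain rule. For $\zeta_\Gamma$ and $E_\Gamma$ we give two choices.

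First, on each side let $-\Delta\zeta_\Gamma=1$ with zero boundary values. This is a
boundary weight by Hopf's lemma. Let $E_\Gamma e$ solve $(1-\Delta)E_\Gamma e=0$,
with values $e$ on $\Gamma$ and $0$ on $\partial\D$. Then $\Proj$ is the $H^1$ least
squares projection suggested in \cite{LS2}. After pullback by a motion of finite
length, these are Dirichlet problems on fixed domains with $\omega$-controlled
coefficients. Schauder estimates for them and for their time derivatives give (R).

The second choice needs no auxiliary equations. Suppose that the distance $d$ to
$\Gamma\cup\partial\D$ and the nearest point map $\pi$ are piecewise smooth on
$\{d\le2r\}$ for all shapes in question, including the limit. Let
$\zeta_\Gamma=\beta(d)$, where $\beta$ is smooth and non-decreasing, equals the
identity near $0$, and is constant on $[r,\infty)$. Near $\Gamma$ let
$E_\Gamma e=\beta'(d)\,e\circ\pi$, and extend by zero. Here (R) follows from the
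implicit function theorem.

By \eqref{split}, the gradient is computed from decoupled linear problems. The forms
$b^M$ and $b^\D$ are local and contain only first derivatives. If $s_\Gamma$ is a
surface metric, the unknowns are those of a single vector field on $\D$. The choice
\eqref{SP} requires the usual volume solve for $v_\Gamma$ in addition.

\subsection{A Model Problem with Large Deformations}
Let $\D$ be a ball around the origin with radius greater than one, and let
$\J(\Gamma)=\int_{\D^\inn_\Gamma}(|x|^2-1)\,\dd x$. The minimizer is the unit
sphere. On radial graphs $\Gamma=\{r(\theta)\theta:\theta\in S^n\}$ we take
$s_\Gamma(v,v)=\int_\Gamma v^2/\langle x,\mathbf n\rangle$, with the outer normal.
Then $v_\Gamma=(|x|^2-1)\langle x,\mathbf n\rangle$, and the unregularized flow is
$\partial_tr=r(1-r^2)$. Its solution is
\[
r_t^{-2}=1+e^{-2t}(r_0^{-2}-1).
\]
This family is smooth in the parameter $e^{-2t}\in[0,1]$. By isotopy extension it
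comes from a motion of finite length with $\omega=e^{-2t}$. Theorem~\ref{T3}
therefore applies to every initial radial graph and all initial densities. The
regularized flow converges exponentially to a solution of the bi-level problem, with
rate $2$ once the weights are large enough.

\section{Conclusion and Outlook}
For every $H^1$-metric, the regularized gradient of Luft and Schulz measures the
shape gradient and both tracking errors, uniformly over all meshes. With the metric
\eqref{metric}, its flow reproduces the unregularized shapes and keeps the mesh
non-degenerate for as long as these shapes are smooth. It converges to a mesh with
the prescribed densities whenever the shapes converge with finite length.

Some hypothesis on the unregularized flow is unavoidable, since $\J$ is arbitrary.
By Remark~\ref{R:metric}, so is some restriction on the metric. We have not proved
convergence when $a$ is the unmodified elasticity form, for which both \eqref{split}
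and \eqref{flux} are lost. Our results concern smooth shapes and continuous time.
Their extension to domains with corners and to fully discrete descent methods
remains to be studied.

\end{document}
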